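\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ARS}{A^{RS}_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Replica Symmetric Pressure of the Gaussian Spin Glass\\ with a General Mean Field Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the Gaussian spin glass of Barra, Genovese, Guerra and Tantari with independent Gaussian couplings of general variances $s_{ij}$, and with site dependent masses and external fields. We assume that the row sums of $(s_{ij})$, the masses and the fields are bounded, and that the confining potential is coercive, which is automatic for uniformly positive masses. At every temperature, the quenched pressure then equals a replica symmetric expression, up to a constant times a fixed power of $N^{-1}\sum_{i,j}s_{ij}^2$. No convexity, block structure or density of the profile is needed. For regular graphs with constant positive mass and constant field, we find the exact field up to which the large degree limit of the pressure is independent of the graph.
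\end{abstract}

\section*{Introduction}

The Gaussian spin glass was introduced by Barra, Genovese, Guerra and Tantari \cite{BGGT} in connection with the Hopfield model. Its spins are real and unbounded, and it is regularized by subtracting from the random energy one half of its variance, a device now called the self-overlap correction \cite{MP,Chen}. The main theorem of \cite{BGGT} says that, on the complete graph and in zero field, the limiting pressure is replica symmetric (RS) at every temperature.

As observed in \cite{GT}, that formula is also contained in the work of Ben Arous, Dembo and Guionnet \cite{BDG}. Genovese and Tantari \cite{GT} obtained it for Wigner disorder, and Lee and Lee \cite{LL} recently found the fluctuations of the free energy for strongly convex radial confinements. In all these works the confining term is radial, so that the problem reduces to a spherical model or to the spectrum of the coupling matrix.

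This reduction is lost when the variance $s_{ij}$ of a coupling depends on the pair of sites. The closest results then concern multi-species spherical models, in which a fixed number of blocks of spins is constrained to spheres. These were solved by Bates and Sohn \cite{BS1} under a convexity assumption, and by Chen and Mourrat \cite{CM} without it and with external fields. For Ising spins, sparse variance profiles are treated at high temperature by Hachem \cite{Hachem}, and the approach to the Sherrington--Kirkpatrick model in large dimension is the subject of \cite{EA1,EA2}. In these models the local size of the spins is prescribed. In the Gaussian model it is an unknown function of the site, and the spins can be very large on a small set.

Here we extend the theorem of \cite{BGGT} to general variance profiles, masses and fields. We keep Gaussian couplings and assume the boundedness and coercivity conditions (H1) and (H2) below. The main result, Theorem \ref{main}, is
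$$
|A_N-\ARS|\le C\Big(\frac1N\sum_{i,j}s_{ij}^2\Big)^{\gamma}
$$
for every $N$, with an absolute exponent $\gamma>0$. Here $A_N$ is the pressure, and $\ARS$ is the \emph{largest} value of the RS functional among the stable solutions of the RS equations. For masses bounded away from zero this covers every regular graph of large degree, however large $N$ is compared with the degree. To our knowledge, no formula valid at all temperatures was available for Gaussian spins in this generality.

\medskip
\noindent In Section 1 we define the model and prove an a priori estimate.

\noindent In Section 2 we define the RS pressure and give a variational principle for it.

\noindent Section 3 deals with the RS equations, and in particular with regular graphs.

\noindent In Section 4 we study an auxiliary model with a quadratic Hamiltonian.

\noindent In Section 5 we prove the upper bound for the pressure.

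\noindent In Section 6 we prove the lower bound and collect the results.

\section{Definition of the Model}

Products, powers and inequalities of vectors are taken entrywise, and a scalar is identified with a constant vector. For instance, $g^2Sq$ has entries $g_i^2(Sq)_i$. We write $x\cdot y$ for the scalar product, $|x|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix. The letters $\xi,\xi'$ denote standard Gaussian vectors, independent of everything else.

A \emph{variance profile} is a symmetric $N\times N$ matrix $S=(s_{ij})$ with nonnegative entries. Given independent standard Gaussian variables $J_{ij}$, put
$$
H(z)=\sum_{i,j}\sqrt{s_{ij}/2}\,J_{ij}z_iz_j=\tfrac12 z\cdot Wz,\qquad W_{ij}=\sqrt{s_{ij}/2}\,(J_{ij}+J_{ji}).
$$
Thus $\E H(z)H(z')=\frac12(zz')\cdot S(zz')$. Given masses $a\in\R^N$ and fields $h\in\R^N$, define
$$
U(u)=\tfrac14u\cdot Su+\tfrac12a\cdot u,\qquad
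Z_N=\int e^{H(z)+h\cdot z-U(z^2)}\,\D z,\qquad A_N=\frac1N\E\log Z_N,
$$
where $\D z=\prod_i dz_i/\sqrt{2\pi}$. The inverse temperature is absorbed in $S$ and $h$. We assume that, for some $K\ge1$,
\begin{itemize}
\item[(H1)] $\sum_js_{ij}\le K$, $|a_i|\le K$ and $|h_i|\le K$ for every $i$;
\item[(H2)] $U(u)\ge K^{-1}\|u\|_1-KN$ for every $u\ge0$.
\end{itemize}
The letter $C$ denotes positive constants depending only on $K$. The small parameter is
$$
\delta=\frac1N\sum_{i,j}s_{ij}^2 .
$$

Condition (H2) holds for every $S$ if $a\ge2/K$. The model solved in \cite{BGGT} has $s_{ij}=\beta^2/N$, $a=1-\lambda$ and $h=0$. It satisfies both hypotheses for all $\beta>0$ and $\lambda\in\R$, with $K=K(\beta,\lambda)$, and it has $\delta=\beta^4/N$.

Besides Gaussian integration by parts and the Gaussian Poincar\'e inequality, we use four standard facts \cite{AT,BLM}.
\begin{itemize}
\item \emph{Gibbs inequality.} If $\nu$ is a Gaussian law with invertible covariance $\Sigma$, then $\log\int e^F\D z\ge\int F\,d\nu+\frac12\log\det(e\Sigma)$.
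\item \emph{Concentration.} If $F_1,\dots,F_p$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, then $\E\max_j(F_j-\E F_j)_+\le\Lambda\sqrt{2\log(1+p)}$.
\item \emph{Sudakov--Fernique inequality.} If two continuous Gaussian processes on a compact set have the same mean function, and every increment of the first has variance at most that of the second, then the expected maximum of the first is at most that of the second.
\item \emph{Sudakov minoration.} A bounded set $V\subset\R^N$ is covered by at most $\exp\big(C_0\tau^{-2}(\E\sup_{v\in V}\xi\cdot v)^2\big)$ balls of radius $\tau$, where $C_0$ is absolute.
\end{itemize}

Let $\cE(u)=\|u\|_1+u\cdot Su$ and $\theta=1/(32K^2)$. Take the convex combination of $U(u)\ge\frac14u\cdot Su-\frac K2\|u\|_1$, with weight $1/(2K^2)$, and of (H2). This gives
\begin{equation}\label{coer}
U(u)\ge4\theta\,\cE(u)-KN,\qquad u\ge0.
\end{equation}
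The next lemma shows that this confinement dominates the random energy.

\begin{lemma}\label{apriori}
There is a random variable $\Xi\ge0$, with $\E\Xi\le C\sqrt N$, such that for all $z$
$$
H(z)+h\cdot z-U(z^2)\le CN+\Xi-2\theta\,\cE(z^2).
$$
Moreover $|A_N|\le C$.
\end{lemma}

\begin{proof}
The variable $Z'=\theta^{N/2}\int\exp\big(H(x)-\frac14x^2\cdot Sx^2-\frac\theta2|x|^2\big)\D x$ has mean one. Apply the Gibbs inequality to it with the law of $x=z+\sqrt\sigma\,\xi$, where $\sigma=\theta/(3K)$. With $u=z^2$,
$$
\E_\xi\,x^2\cdot Sx^2=(u+\sigma)\cdot S(u+\sigma)+\sum_is_{ii}(4\sigma u_i+2\sigma^2)\le u\cdot Su+2\theta\|u\|_1+CN.
$$
Hence $H(z)\le\frac14u\cdot Su+\theta\|u\|_1+CN+\log Z'+|\tr W|$ for all $z$. Replace $z$ by $\sqrt\theta z$ and divide by $\theta$. We get $H(z)\le\theta\cE(u)+CN+\Xi$ with $\Xi=\theta^{-1}(Z'+|\tr W|)$. The first claim follows from \eqref{coer} and $h\cdot z\le\theta|z|^2+CN$, and it gives $A_N\le C$. The Gibbs inequality with the standard Gaussian law gives $A_N\ge-C$.
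\end{proof}

\section{The Replica Symmetric Approximation}

The order parameter is a vector $q\ge0$. We put $v=Sq$ and, when $a+v>0$,
$$
\tilde A(q)=\frac1N\sum_i\Big[-\frac12\log(a_i+v_i)+\frac{v_i+h_i^2}{2(a_i+v_i)}+\frac14q_iv_i\Big].
$$
For $g>0$ let $F_g$ be the matrix $(g_is_{ij}g_j)$. We call $q\ge0$ a \emph{stable solution} if
\begin{equation}\label{RSeq}
a+v>0,\qquad q=g^2(v+h^2),\qquad\|F_g\|\le1,\qquad\text{where } g=\frac1{a+v}.
\end{equation}
The last inequality is a form of Plefka's condition \cite{Plefka}. The RS pressure is
\begin{equation}\label{ARS}
\ARS=\max\{\tilde A(q):q\text{ is a stable solution}\}.
\end{equation}

To show that the maximum exists, and to use it later, we let $g$ and $q$ vary separately. The resulting functional is analogous to the TAP--Plefka functional of the spherical model \cite{BK}. Write $w=q-g^2Sq$ and
$$
\cA=\{(g,q):g>0,\ q\ge0,\ w\ge0,\ \|F_g\|\le1\},
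$$
\begin{equation}\label{Phi}
\Phi(g,q)=\sum_i\Big[|h_i|\sqrt{w_i}+\frac12\log(eg_i)\Big]+g\cdot Sq+\frac14g\cdot Sg-U(g+q).
\end{equation}
If $q>0$ and $w\ge0$, then $F_g(q/g)\le q/g$. By the Perron--Frobenius theorem, $\|F_g\|\le1$ is then automatic. In particular, every positive solution of the equation in \eqref{RSeq} with $a+v>0$ is stable.

\begin{theorem}\label{var}
Under (H1) and (H2), stable solutions exist, the maximum in \eqref{ARS} is attained, and
$$
N\ARS=\sup_{\cA}\Phi .
$$
Moreover $|\ARS|\le C$, and every maximizer in \eqref{ARS} satisfies $\cE(g+q)\le CN$.
\end{theorem}

\begin{proof}
A stable solution gives a point of $\cA$ with $w=g^2h^2$. Substituting $a=1/g-v$ in \eqref{Phi}, we find $\Phi(g,q)=N\tilde A(q)$ at this point.

On $\cA$ we have $g\cdot Sg\le N$ and $g_iv_i\le\sqrt{q_iv_i}$. Also $\frac12\log(eg_i)\le\sqrt{g_i}$. By Cauchy--Schwarz and \eqref{coer},
\begin{equation}\label{Phibound}
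\Phi(g,q)\le CN-2\theta\,\cE(g+q).
\end{equation}
The point $(1/K,0)$ lies in $\cA$ and has $\Phi\ge-CN$. It therefore suffices to find a stable solution at which $\Phi$ attains its supremum.

The open set $\cA^\circ=\{g>0,\,q>0,\,w>0\}$ is dense in $\cA$. Indeed, for $(g,q)\in\cA$, the Perron vectors of the irreducible blocks of $F_g$, multiplied by $g$, give a vector $p>0$ with $g^2Sp\le p$. Then $((1-t)g,q+tp)\in\cA^\circ$ for $0<t<1$.

For $0<\kappa\le1$ consider $\Phi+\frac\kappa2\sum_i\log w_i$ on $\cA^\circ$. By \eqref{Phibound} and the logarithmic terms, it attains its maximum. The maximizers stay bounded, with $g$ bounded away from zero, uniformly in $\kappa$. Put $\mu_i=|h_i|/\sqrt{w_i}+\kappa/w_i$. Stationarity in $g$ and in $q$ gives
$$
a=1/g+v-2\mu gv,\qquad a=\mu-S(g^2\mu)+Sg-v .
$$
So $\zeta=\mu-1/g$ satisfies $(1+2gv)\zeta=S(g^2\zeta)$. Taking absolute values and summing against $q$, we get $\sum_iq_i|\zeta_i|\le\sum_ig_i^2v_i|\zeta_i|$. Since $w>0$, this forces $\zeta=0$. Consequently
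$$
a+v=1/g,\qquad \sqrt{w_i}=\tfrac12\Big(g_i|h_i|+\sqrt{g_i^2h_i^2+4\kappa g_i}\Big).
$$
Any limit point as $\kappa\to0$ is thus a stable solution. Along the maximizers $\limsup\kappa\sum_i\log w_i\le0$, so $\Phi$ at the limit point is at least $\sup_{\cA^\circ}\Phi=\sup_\cA\Phi$.
\end{proof}

\section{Replica Symmetric Phase Diagram}

The results of this section are not needed for the two bounds, but they make $\ARS$ explicit. The first one extends the critical line $\beta=1-\lambda$ of \cite{BGGT}.

\begin{proposition}\label{unique}
If $a>0$ and $h^2\le2a$, the stable solution is unique. For $h=0$ it vanishes if and only if $\|(s_{ij}/(a_ia_j))\|\le1$.
\end{proposition}

\begin{proof}
We may work on one connected component of the graph $\{s_{ij}>0\}$ and assume $S\ne0$ there. A solution is either identically zero, which requires $h=0$, or has $q>0$ and $v>0$. For $t>0$, the derivative of $\log\frac{t+h_i^2}{(a_i+t)^2}$ with respect to $\log t$ is
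$$
\frac t{t+h_i^2}-\frac{2t}{a_i+t}\in(-1,1).
$$
Two positive solutions satisfy $\|\log v-\log v'\|_\infty\le\|\log q-\log q'\|_\infty$, so they coincide. If $h=0$ and there is a positive solution, then $q<a^{-2}Sq$. Hence $\|F_{1/a}\|>1$, and zero is not stable. This proves uniqueness, and the last claim follows from \eqref{RSeq}.
\end{proof}

In stronger fields uniqueness can fail. Call the model \emph{regular} if all row sums of $S$ equal $\beta^2>0$ and the vectors $a>0$ and $h$ are constant. Call $S$ \emph{bipartite} if the sites split into two classes with $s_{ij}=0$ inside each class. In a regular model these classes have the same size.

In terms of $v$, the RS equations of a regular model read
\begin{equation}\label{reg}
v_i=\beta^{-2}\sum_js_{ij}\phi(v_j),\qquad\phi(t)=\frac{\beta^2(t+h^2)}{(a+t)^2}.
\end{equation}
Let $v_*$ be the largest fixed point of $\phi$ in $[0,\infty)$, and let $\psi(t)=-\frac12\log(a+t)+\frac{t+h^2}{2(a+t)}$. Define
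$$
\ell=\sqrt{a^2+\beta^2},\qquad h_c=\sqrt{\frac{2a\ell}{\ell-a}},\qquad A^{\rm sym}=\psi(v_*)+\frac{v_*^2}{4\beta^2},
$$
and, for $|h|\ge h_c$,
$$
A^{\rm bip}=\frac{h^2}{4a}+\frac{a^2+\beta^2}{4\beta^2}-\frac14\log\frac{\beta^2(h^2-a)}a .
$$

\begin{theorem}\label{regular}
Consider a regular model.
\begin{itemize}
\item[(i)] If $|h|\le h_c$, then $\ARS=A^{\rm sym}$.
\item[(ii)] If $|h|>h_c$, then $A^{\rm sym}<A^{\rm bip}$ and $A^{\rm sym}\le\ARS\le A^{\rm bip}$. The lower value is attained by $s_{ij}=\beta^2/N$, and the upper value by every bipartite profile.
\end{itemize}
\end{theorem}

\begin{proof}
We first find the orbits of period two of $\phi$. Subtracting the equations $t(a+t')^2=\beta^2(t'+h^2)$ and $t'(a+t)^2=\beta^2(t+h^2)$, we see that for $t\ne t'$ they are equivalent to
\begin{equation}\label{cycle}
tt'=\ell^2,\qquad a^2(t+t')=\beta^2h^2-2a\ell^2 .
\end{equation}
So such an orbit exists in $[0,\infty)$ exactly when $|h|>h_c$, and it is then unique.

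(i) If $h=0$ and $\beta\le a$, then $\phi(t)<t$ for $t>0$, and \eqref{reg} forces $v=0=v_*$. In all other cases a stable solution has $v>0$. This is clear for $h\ne0$. For $h=0$, a zero of $v$ would spread to a whole component, on which $\|F_g\|=\beta^2/a^2>1$.

In these cases $\phi(t)/t$ is strictly decreasing and equals one at $v_*>0$. Also $\phi(\phi(t))>t$ for small $t>0$, and hence on all of $(0,v_*)$, since there is no orbit of period two. Let $v_-$ and $v_+$ be the smallest and largest entries of $v$. By \eqref{reg} and continuity, there are $t_1,t_2\in[v_-,v_+]$ with $\phi(t_1)=v_+$ and $\phi(t_2)=v_-$. Then $t_1\le v_*\le t_2$, so $t_2=\phi(t_3)$ for some $t_3\in[t_1,v_*]$. Now $\phi(\phi(t_3))=v_-\le t_3$ forces $t_3=v_*$. Therefore $v_-=v_*$, then $t_1=v_*$, and finally $v_+=v_*$.

(ii) Here $h^2>2a$, so $\phi'<0$ and $\phi$ maps $[0,\phi(0)]$ into itself. All solutions of \eqref{reg} have entries in this interval and are stable. Put
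$$
\chi(t)=\psi(t)+\frac{t\phi(t)}{2\beta^2},\qquad\Theta(t,t')=\frac{\chi(t)+\chi(t')}2-\frac{\phi(t)\phi(t')}{4\beta^2}.
$$
At a solution, $\tilde A(q)=(N\beta^2)^{-1}\sum_{i,j}s_{ij}\Theta(v_i,v_j)$ is an average of values of $\Theta$. Since $\psi'=-\phi/(2\beta^2)$,
$$
\partial_t\Theta(t,t')=\phi'(t)\,(t-\phi(t'))/(4\beta^2).
$$
Hence $\Theta(\cdot,t')$ has its unique maximum at $\phi(t')$. The maximum of $\Theta$ on $[0,\phi(0)]^2$ is therefore attained at $(v_*,v_*)$ or on the orbit \eqref{cycle}. The first value is $A^{\rm sym}$. On the orbit,
$$
(a+t)(a+t')=\frac{\beta^2(h^2-a)}a,\qquad\frac{t+h^2}{a+t}+\frac{t'+h^2}{a+t'}=\frac{h^2}a,
$$
so the second value is $A^{\rm bip}$.

At $|h|=h_c$ the orbit collapses to $t=t'=\ell=v_*$, and the two values agree. Their derivatives in $h^2$ are $\frac1{2(a+v_*)}$ and $\frac{h^2-2a}{4a(h^2-a)}$. The second is larger exactly when $v_*(h^2-2a)>ah^2$. This holds for $|h|>h_c$, because then $v_*>\ell$ and $\ell(h^2-2a)>ah^2$. Thus $A^{\rm sym}<A^{\rm bip}$ and $\ARS\le A^{\rm bip}$.

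The constant $v_*$ always solves \eqref{reg}, and it is the only solution when $s_{ij}=\beta^2/N$. For a bipartite profile, the vector equal to $t$ on one class and to $t'$ on the other is a solution with value $A^{\rm bip}$.
\end{proof}

\section{The Auxiliary Quadratic Model}

Both bounds rest on a model in which the quartic term is replaced by a suitable mass. In this section $S$ is a profile on $n$ sites, with its matrix $W$ and Hamiltonian $H$. We fix $M\ge2$ and $0<\eta\le M^{-k_0}$, where $k_0$ is a sufficiently large absolute constant. We are given vectors $g,q,b$, and we assume
\begin{equation}\label{aux}
\sum_ks_{jk}\le M,\qquad s_{jk}\le M\eta^8,\qquad g,q,b\in[M^{-1},M]^n,\qquad q=g^2(Sq+b).
\end{equation}
The symbol $O_*(x)$ denotes a quantity of modulus at most $M^cx$, with $c$ an absolute constant that does not depend on $k_0$. Define
$$
m=1/g+Sg,\qquad X=\diag(m)-W,\qquad B=\diag(b),\qquad Y=B^{-1/2}XB^{-1/2}.
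$$
From \eqref{aux} we have the identity
\begin{equation}\label{mass}
\tfrac12m\cdot(g+q)=\tfrac n2+\tfrac12g\cdot b+g\cdot Sq+\tfrac12g\cdot Sg .
\end{equation}
For sparse profiles $X$ need not be positive. We therefore use the regularized inverses
$$
\Gamma=(Y^2+\eta^2)^{-1/2},\qquad G=B^{-1/2}\Gamma B^{-1/2},\qquad Q=GBG .
$$
Let $\alpha(y)=-\arg(y-\ii\eta)\in(0,\pi)$ for $y\in\R$.

The first lemma is a stability argument for the quadratic vector equation of random matrix theory, in the spirit of \cite{AEK}. We include the proof because we need constants independent of $n$.

\begin{lemma}\label{resolvent}
Under \eqref{aux},
\begin{align}
&\E\sum_j\big[(G_{jj}-g_j)^2+(Q_{jj}-q_j)^2\big]=O_*(\eta n),\label{r1}\\
&\E\log\det G=\sum_j\log g_j-\tfrac12g\cdot Sg+O_*(\eta n),\label{r2}\\
&\E\tr\alpha(Y)=O_*(\eta n).\label{r3}
\end{align}
\end{lemma}

\begin{proof}
The substitution $(s_{jk},g,q,b)\to(s_{jk}/(b_jb_k),bg,bq,1)$ turns $X$ into $Y$. It preserves $g\cdot Sg$, and it preserves \eqref{aux} with $M^3$ in place of $M$. So we may assume $b=1$. Then $g^2Sq=q-g^2\le(1-M^{-3})q$, and the Neumann series gives
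\begin{equation}\label{gap}
\|(1-t\diag(g^2)S)^{-1}\|_{\ell^\infty\to\ell^\infty}\le M^5,\qquad0\le t\le1 .
\end{equation}

Let $X_t=\diag(1/g+tSg)-\sqrt t\,W$, $R=(X_t-\ii\eta)^{-1}$ and $\mu_j=\E R_{jj}$. Since $\sum_k|R_{jk}|^2\le\eta^{-2}$, the Poincar\'e inequality gives
\begin{equation}\label{poinc}
\E|R_{jj}-\mu_j|^2\le2\sum_{k,l}s_{kl}\,\E|R_{jk}|^2|R_{jl}|^2\le2M\eta^4 .
\end{equation}
Integration by parts then gives, for $t>0$,
\begin{equation}\label{ibp}
t^{-1/2}\,\E(WR)_{jj}=\sum_ks_{jk}\,\E(R_{jj}R_{kk}+R_{jk}^2)=\mu_j(S\mu)_j+O_*(\eta^4).
\end{equation}
Put $\Delta=\mu-g$. The diagonal of $(X_t-\ii\eta)R=1$ becomes $(1/g-tS\Delta-\ii\eta)(g+\Delta)=1+O_*(\eta^4)$, that is
\begin{equation}\label{dyson}
\Delta-tg^2S\Delta=g\big[t\Delta\,S\Delta+\ii\eta(g+\Delta)\big]+O_*(\eta^4).
\end{equation}
By \eqref{gap}, $\|\Delta\|_\infty\le M_1(\|\Delta\|_\infty^2+\eta)$, where $M_1\ge M^2$ is an absolute power of $M$. For $k_0$ large we have $4M_1^2\eta<1$, and then this inequality excludes $\|\Delta\|_\infty=2M_1\eta$. Now $\Delta$ is continuous in $t$, and $\|\Delta\|_\infty\le M^2\eta$ at $t=0$. Hence $\Delta=O_*(\eta)$ for all $t\in[0,1]$.

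At $t=1$ the right side of \eqref{dyson} is $\ii\eta g^2+O_*(\eta^2)$. As $q-g^2Sq=g^2$, we get $\Delta=\ii\eta q+O_*(\eta^2)$. Since $\operatorname{Im}R=\eta\Gamma^2$, \eqref{poinc} yields
\begin{equation}\label{entries}
\E(\operatorname{Re}R_{jj}-g_j)^2+\E\big((\Gamma^2)_{jj}-q_j\big)^2=O_*(\eta^2).
\end{equation}

Next let $\Lambda(t)=\E\tr\log(X_t-\ii\eta)$, with the principal branch. By \eqref{ibp},
$$
\Lambda'(t)=\mu\cdot Sg-\tfrac12\mu\cdot S\mu+O_*(\eta^4n)=\tfrac12g\cdot Sg+O_*(\eta n),
$$
while $\Lambda(0)=-\sum_j\log g_j+O_*(\eta n)$. The real and imaginary parts of $\Lambda(1)$ give \eqref{r2} and \eqref{r3}.

Finally, at $t=1$ we have $\Gamma-\operatorname{Re}R=\Gamma P$ with $P=1-\cos\alpha(Y)$. Since $(1-\cos\alpha)^2\le\min(4,2\alpha)$,
$$
(\Gamma P)_{jj}^2\le(\Gamma^2)_{jj}(P^2)_{jj}\le2q_j\,\alpha(Y)_{jj}+4\big|(\Gamma^2)_{jj}-q_j\big| .
$$
Together with \eqref{r3} and \eqref{entries}, this proves \eqref{r1}.
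\end{proof}

By \eqref{r3}, $X$ has few negative eigenvalues. We must also show that bounded spins cannot gain much energy from them. Let $\cX=[-M,M]^n$. The comparison process in the next proof comes from van Handel's work on the norm of inhomogeneous random matrices \cite{vH}.

\begin{lemma}\label{ground}
Under \eqref{aux}, for every deterministic $f\in\R^n$,
$$
\E\max_{x\in\cX}\big[f\cdot x-\tfrac12x\cdot Xx\big]\le\tfrac12g\cdot f^2+O_*\big(\eta(n+|f|^2)\big).
$$
\end{lemma}

\begin{proof}
Write $u=x^2$, let $|S|=(S^2)^{1/2}$ be the matrix absolute value, and set
$$
H_1(x)=\sum_j\xi_jx_j\sqrt{(Su)_j},\qquad H_2(x)=\tfrac12\xi'\cdot|S|^{1/2}u .
$$
For two points $x,x'$ put $p=xx'$, $\bar u=(u+u')/2$ and $\tau=S\bar u-\sqrt{(Su)(Su')}\ge0$. The increment of $H_2$ has variance at least $-\frac14(u-u')\cdot S(u-u')$. Hence the variance of the increment of $H_1+H_2$ exceeds that of $H$ by at least
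$$
\bar u\cdot S\bar u+p\cdot Sp-2p\cdot\sqrt{(Su)(Su')}=(\bar u-p)\cdot S(\bar u-p)+2p\cdot\tau .
$$
By Cauchy--Schwarz $S(\bar u-p)\ge\tau$, and clearly $\bar u\pm p\ge0$. So this quantity is at least $(\bar u+p)\cdot\tau\ge0$. By the Sudakov--Fernique inequality we may replace $H$ by $H_1+H_2$.

We have $\tr|S|\le(n\sum_{j,k}s_{jk}^2)^{1/2}\le M\eta^4n$, so that $\E\max_\cX H_2\le M^2\sqrt{n\tr|S|}=O_*(\eta^2n)$. Completing the square at each site,
$$
f\cdot x+H_1(x)-\tfrac12m\cdot u\le\tfrac12g\cdot f^2+(gf\xi)\cdot\sqrt{Su}+\tfrac12\big(g(\xi^2-1)\big)\cdot Su .
$$
For any vector $\zeta$ with independent centered entries,
\begin{equation}\label{width}
\E\max_\cX\zeta\cdot Su\le M^2\,\E\|S\zeta\|_1\le M^3\eta^4\sqrt{n\,\E|\zeta|^2}.
\end{equation}
This bounds the last term. In the middle term, replace $\sqrt{Su}$ by $\sqrt{Su+\eta^2}$, at an expected cost $O_*(\eta\sqrt n|f|)$. The function $t\mapsto\sqrt{t+\eta^2}$ is $(2\eta)^{-1}$-Lipschitz on $[0,\infty)$. A second use of Sudakov--Fernique bounds the expected maximum of the modified term by $(2\eta)^{-1}\E\max_\cX(gf\xi)\cdot Su$, and \eqref{width} applies again.
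\end{proof}

\begin{proposition}\label{cube}
Under \eqref{aux}, for every deterministic $f\in\R^n$,
$$
\E\log\int_\cX e^{f\cdot x-\frac12x\cdot Xx}\D x\le\frac12\sum_j\log g_j+\frac12g\cdot f^2-\frac14g\cdot Sg+O_*\big(\sqrt\eta\,(n+|f|^2)\big).
$$
\end{proposition}

\begin{proof}
In the variable $\tilde x=B^{1/2}x$ the exponent is a quadratic function $F$ with Hessian $-Y$. Its domain is compact and convex, and there $|\tilde x|^2\le M^3n$. Let $y_1,\dots,y_n$ be the eigenvalues of $Y$, and let $V$ be the span of the eigenvectors with $y_j>\eta$.

Cut the domain into slices parallel to $V$. If $\tilde x_0$ maximizes $F$ on a slice, then $\nabla F(\tilde x_0)\cdot(\tilde x-\tilde x_0)\le0$ on that slice, by convexity of the slice. Therefore
$$
F(\tilde x)\le\max F-\tfrac12(\tilde x-\tilde x_0)\cdot Y(\tilde x-\tilde x_0),
$$
and the integral over the slice is at most $e^{\max F}\prod_{y_j>\eta}y_j^{-1/2}$. The slices are indexed by points $x'\in V^\perp$ with $|x'|^2\le M^3n$. Bound the indicator of this ball by $e^{\eta(M^3n-|x'|^2)/2}$ and integrate. The logarithm of the original integral is thus at most
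$$
\max F-\tfrac12\log\det B-\tfrac12\sum_j\log\max(y_j,\eta)+\tfrac12\eta M^3n .
$$
Using $-\log\cos\alpha\le\alpha$ on $[0,\pi/4]$, we have for every real $y$
$$
-\log\max(y,\eta)\le-\log\sqrt{y^2+\eta^2}+\alpha(y)+\mathbf 1_{\{y\le\eta\}}\big(|y|+\log(1/\eta)\big).
$$
Since $\alpha(y)\ge\pi/4$ for $y\le\eta$, \eqref{r3} shows that the expected number of eigenvalues $y_j\le\eta$ is $O_*(\eta n)$. Also $\E\tr Y^2=O_*(n)$. By Cauchy--Schwarz, the last two terms, summed over the eigenvalues, have expectation $O_*(\sqrt\eta\,n)$. The first term sums to $\log\det\Gamma=\log\det G+\log\det B$. We conclude by \eqref{r2} and Lemma \ref{ground}.
\end{proof}

\section{The Replica Symmetric Bound}

In \cite{BGGT} the upper bound comes from a sum rule whose error term is a square. For a general profile the corresponding term is a quadratic form in $S$, which has no sign. We divide the configuration space into cells instead, and compare each cell with a quadratic model.

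In this section and the next we take $0<\eps\le\eps_0$, with $\eps_0=\eps_0(K)$ small, and we put
$$
M=\eps^{-8},\qquad\eta=\eps^k .
$$
Here $k\ge8k_0$ is an absolute constant, so large that each of the finitely many quantities $O_*(\sqrt\eta)$ occurring below is at most $\eps$. We assume
\begin{equation}\label{small}
\delta\le\eta^{32}.
\end{equation}
Then the set $T_0=\{i:\max_js_{ij}>\eta^8\}$ has at most $\delta\eta^{-16}N\le\eps N$ elements. We may also assume $N\ge\eps^{-2}$, because replacing the system by several noninteracting copies changes none of $K$, $\delta$, $A_N$ and $\ARS$. Vectors defined on a subset of the sites are extended by zero.

\paragraph{The cells.} By Lemma \ref{apriori} and $\ARS\ge-C$, we can fix $L=L(K)$ so that the set $\{\cE(z^2)>LN\}$ contributes at most $\exp(N\ARS+\Xi)$ to $Z_N$. To each $z$ with $\cE(z^2)\le LN$ we attach three labels.
\begin{enumerate}
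\item The set $T=T_0\cup\{i:z_i^2>1/\eps\text{ or }(Sz^2)_i>1/\eps\}$, which has $|T|\le C\eps N$. We call $I$ its complement, and $x$ the restriction of $z$ to $I$.
\item The vector $y$, supported on $T$, obtained by rounding each $z_i$ with $i\in T$ towards zero to a multiple of $\eps$. It satisfies $|y|^2\le LN$, and $Sy^2\le1/\eps$ on $I$.
\item The first point $\omega$ with $|Sx^2-\omega|\le\eps^2\sqrt N$ in a fixed ordered $\eps^2\sqrt N$-net of the set $\{Su:0\le u\le1/\eps\}$.
\end{enumerate}
The third label is the covering device of the mean field approximation \cite{CD,BM}, and smallness of $\delta$ is the condition of Basak and Mukherjee \cite{BM}, applied to the variances.

The integer vector $y/\eps$ has support in $T$ and $\ell^1$ norm at most $CN/\eps$. So there are at most $\exp(C\eps\log(1/\eps)N)$ pairs $(T,y)$. Since $\E\sup_{0\le u\le1/\eps}\xi\cdot Su\le\eps^{-1}\sqrt\delta\,N$, Sudakov minoration provides a net with at most $\exp(C\eps^{-6}\delta N)\le\exp(C\eps N)$ points.

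A \emph{cell} $\cC$ is the set of configurations with given labels; we discard cells of measure zero. Let $Z_\cC$ be its contribution to $Z_N$. As a function of $J$, $\log Z_\cC$ is $\sqrt{LN}$-Lipschitz. By concentration,
\begin{equation}\label{cells}
NA_N\le\max\Big(N\ARS,\ \max_\cC\E\log Z_\cC\Big)+C\eps^{1/3}N .
\end{equation}

\paragraph{Freezing the large spins.} Fix a cell, and write $z=x+y+\zeta$, with $\zeta$ supported on $T$ and $\|\zeta\|_\infty\le\eps$. Then
$$
H(z)=H(x)+x\cdot Wy+H(y)+\zeta\cdot Wy+\zeta\cdot W(x+\zeta/2).
$$
The term $H(y)$ is constant on the cell and has mean zero. Uniformly on the cell, the last two terms are bounded by
$$
\eps\|Wy\|_1+\sqrt\eps\max_{\sigma,\sigma'\in\{\pm1\}^N}\sigma\cdot W\sigma' .
$$
This has mean at most $C\sqrt\eps N$, because $\E|Wy|^2\le2KLN$ and each $\sigma\cdot W\sigma'$ has variance at most $2KN$. Next, $h\cdot(y+\zeta)\le K\sqrt{|T|LN}\le C\sqrt\eps N$. Finally, $z^2\ge x^2+y^2$ and $\|z^2-x^2-y^2\|_1\le C\eps N$. As $S$ has nonnegative entries, it follows that $U(z^2)\ge U(x^2+y^2)-C\eps N$.

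The integral over $\zeta$ gives a factor at most one. Hence
\begin{equation}\label{frozen}
\E\log Z_\cC\le\E\log Z'+C\sqrt\eps N,\qquad Z'=\int_{\cC'}e^{H(x)+f\cdot x-U(x^2+y^2)}\D x ,
\end{equation}
where $f$ is the restriction of $h+Wy$ to $I$ and
$$
\cC'=\{x\in\R^I:\ x^2\le1/\eps,\ \|x^2\|_1\le LN,\ |Sx^2-\omega|\le\eps^2\sqrt N\}.
$$
The vector $f$ is independent of the couplings inside $I$, and $\E f^2=h^2+Sy^2$ on $I$.

\paragraph{Choice of the mass.} Let $\langle\cdot\rangle$ be the Gibbs average of $Z'$, and let $\rho=\E\langle x^2\rangle$. The constraints defining $\cC'$ are convex in $x^2$, so $\rho$ satisfies them too. Therefore
$$
\E\langle U(x^2+y^2)\rangle-U(\rho+y^2)=\tfrac14\E\big\langle(x^2-\rho)\cdot S(x^2-\rho)\big\rangle\ge-\eps N .
$$
For any deterministic $m\in\R^I$, apply Jensen's inequality to $\langle e^{U(x^2+y^2)-m\cdot x^2/2}\rangle$. This gives
\begin{equation}\label{jensen}
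\E\log Z'\le\tfrac12m\cdot\rho-U(\rho+y^2)+\eps N+\E\log\int_{\cC'}e^{H(x)+f\cdot x-\frac12m\cdot x^2}\D x .
\end{equation}

On $I$ put $r=\rho+\eps$ and $b=h^2+Sy^2+\eps$. For $q\in\prod_{i\in I}[0,r_i]$, the equation $t/(r_i-t)^2=(Sq)_i+b_i$ has a unique root $t\in(0,r_i)$, and it depends continuously on $q$. By Brouwer's theorem there are positive vectors $g,q$ on $I$ with
$$
g+q=r,\qquad q=g^2(Sq+b).
$$
On $I$ we have $\eps\le r\le2/\eps$ and $\eps\le b\le Sq+b\le\eps^{-2}$. These bounds imply $g\ge\eps^2$ and $q\ge\eps^5$. So \eqref{aux} holds for the profile restricted to $I$.

Take $m=1/g+Sg$ on $I$, so that $m\cdot\rho\le m\cdot(g+q)$. Since $\cC'\subset\cX$, we can apply Proposition \ref{cube} in \eqref{jensen}, conditionally on $f$. Using \eqref{mass}, $\E|f|^2\le CN$ and $\|g\|_1\le CN$, we obtain
\begin{equation}\label{cellvalue}
\E\log Z'\le\sum_{i\in I}\Big[g_ih_i^2+\frac12\log(eg_i)\Big]+g\cdot S(q+y^2)+\frac14g\cdot Sg-U(\rho+y^2)+C\eps N .
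\end{equation}

\paragraph{Comparison with the variational principle.} Extend $(g,q)$ to all sites by
$$
\hat q=q+y^2+\frac\eps K\mathbf 1_T,\qquad\hat v=S\hat q,\qquad\hat g=g+\sqrt{\frac\eps{K(1+\hat v)}}\;\mathbf 1_T .
$$
Then $\hat q>0$. The vector $\hat q-\hat g^2\hat v$ is at least $g^2h^2$ on $I$ and is nonnegative on $T$. Thus $(\hat g,\hat q)\in\cA$. Since $\|\hat v\|_1\le CN$ and $\log(1+t)\le\sqrt t$,
$$
\sum_{i\in T}\log\hat g_i\ge-\frac{|T|}2\log\frac K\eps-\frac12\sqrt{|T|\,\|\hat v\|_1}\ge-C\sqrt\eps N .
$$
The entries of $\hat g+\hat q-\rho-y^2$ lie in $[0,2\sqrt\eps]$, and $\|S(\hat g+\hat q)\|_1\le CN$. Hence $U(\hat g+\hat q)\le U(\rho+y^2)+C\sqrt\eps N$. The remaining terms of $\Phi(\hat g,\hat q)$ are at least the corresponding terms of \eqref{cellvalue}. By Theorem \ref{var},
$$
\E\log Z'\le\Phi(\hat g,\hat q)+C\sqrt\eps N\le N\ARS+C\sqrt\eps N .
$$
Combining this with \eqref{cells} and \eqref{frozen}, we arrive at the upper bound.

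\begin{proposition}\label{upper}
Under (H1), (H2) and \eqref{small}, we have $A_N\le\ARS+C\eps^{1/3}$.
\end{proposition}

\section{The Reverse Bound}

For the lower bound we apply the Gibbs inequality with a Gaussian law built from the matrix $G$ of Section 4. Let $\bar q$ be a maximizer in \eqref{ARS}. Put $\bar v=S\bar q$, $\bar g=1/(a+\bar v)$ and $\bar r=\bar g+\bar q$. By Theorem \ref{var} and its proof, $\cE(\bar r)\le CN$ and
\begin{equation}\label{target}
N\ARS=\sum_i\Big[\frac12\log(e\bar g_i)+\bar g_i(h_i^2+\bar v_i)\Big]+\frac14\bar g\cdot S\bar g-U(\bar r).
\end{equation}
This solution may have very large entries, and it may satisfy $\|F_{\bar g}\|=1$. So we first modify it to meet \eqref{aux}.

\paragraph{Regularization.} Let $I_1$ be the set of $i\notin T_0$ with $\bar r_i\le1/\eps$ and $(S\bar r)_i\le1/\eps$. On $I_1$ put $g=(1-\eps)\bar g$, so that $\eps/2\le g\le1/\eps$. The matrix $F_g$ on $I_1$ has norm at most $1-\eps$. Hence the vector $p$ with entries $p_i=g_i((1-F_g)^{-1}g)_i$ is positive and satisfies
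$$
p=g^2(1+Sp)\ \text{ on }I_1,\qquad|p|\le\eps^{-3}\sqrt N .
$$
Let $I=\{i\in I_1:p_i\le\eps^{-4}\}$, let $n=|I|$, and let $T$ be the complement of $I$ among all sites. Then $|T|\le C\eps N$.

From now on $g$ is restricted to $I$. Put $y=\sqrt{\bar q}\,\mathbf 1_T$ and, on $I$,
$$
q=\bar q+\eps^5p,\qquad b=q/g^2-Sq .
$$
Since $\bar q/g^2\ge\bar v+h^2$ on $I$, we have there
\begin{equation}\label{bbound}
b\ge h^2+Sy^2+\eps^5,\qquad S(q+y^2)\ge\bar v .
\end{equation}
Also $\eps^7/4\le q\le2/\eps$ and $b\le8\eps^{-3}$. So \eqref{aux} holds on $I$. Let $m,X,Y,\Gamma,G,Q$ be the associated objects.

Define $r=g+q$ on $I$ and $r=y^2+\eps^2$ on $T$. We claim that
\begin{equation}\label{Psi}
\Psi:=\sum_{i\in I}\Big[\frac12\log(eg_i)+g_i(h_i^2+\bar v_i)\Big]+\frac14g\cdot Sg-U(r)\ge N\ARS-C\sqrt\eps N .
\end{equation}
To see this, apply (H2) to $u=\eps^{-1/2}\bar g\mathbf 1_T$. As $\|F_{\bar g}\|\le1$ and $a\bar g\le1$, we have $U(u)\le|T|/\eps\le CN$. Therefore $\|\bar g\mathbf 1_T\|_1\le C\sqrt\eps N$.

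Now $\log(e\bar g_i)\le\bar g_i$ and $\sum_{i\in T}\bar g_i\bar v_i\le\sqrt{|T|\,\bar q\cdot S\bar q}$. So the sites of $T$ contribute at most $C\sqrt\eps N$ to the sum in \eqref{target}. Removing them lowers $\bar g\cdot S\bar g$ by at most $2\sqrt{|T|N}$, and the factor $1-\eps$ costs at most $C\eps N$. Lastly, $r\le\bar r+\eps$ and $\|r-\bar r\|_1\le C\sqrt\eps N$, so $U(r)\le U(\bar r)+C\sqrt\eps N$. This proves \eqref{Psi}.

\paragraph{The trial state.} Let $\sigma$ be a vector of independent uniform signs. The change of variables $z\to\sigma z$ shows that $A_N$ is unchanged if $h$ is replaced by $\sigma h$. On $I$ define
$$
f=\sigma h+Wy+\sqrt{b-h^2-Sy^2}\;\xi' ,
$$
which is possible by \eqref{bbound}. The entries of $f$ are independent and centered, with variances $b_i$. They are independent of the couplings $W_I$ inside $I$. Let $z$ be given by
$$
x=Gf+G^{1/2}\xi\ \text{ on }I,\qquad y+\eps\xi\ \text{ on }T .
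$$
Given $(W,\sigma,\xi')$, the vector $z$ is Gaussian, with covariance $G$ on $I$ and $\eps^2$ times the identity on $T$. By the Gibbs inequality and \eqref{r2},
\begin{equation}\label{gibbs}
NA_N\ge\E\big[H(z)+\sigma h\cdot z\big]-\E U(z^2)+\sum_{i\in I}\frac12\log(eg_i)-\frac14g\cdot Sg-C\sqrt\eps N .
\end{equation}

Given only $W_I$, the vector $x$ is centered with covariance $\Sigma=G+Q$. The eigenvalues of $Y\Gamma$ are at most one, so
$$
\E\,x\cdot Xx=\E\tr Y(\Gamma+\Gamma^2)\le n+\E\tr\Gamma=n+\sum_{i\in I}b_i\,\E G_{ii}.
$$
As $H(x)=\frac12m\cdot x^2-\frac12x\cdot Xx$, equations \eqref{r1} and \eqref{mass} give
$$
\E H(x)\ge g\cdot Sq+\tfrac12g\cdot Sg-C\eps N .
$$
The spins in $T$ are independent of $W$, $\sigma$ and $x$, and have mean $y$. So the rest of the energy has mean
$$
\E\,x\cdot(\sigma h+Wy)=\sum_{i\in I}\E G_{ii}\,\big(h_i^2+(Sy^2)_i\big).
$$
By \eqref{r1} and \eqref{bbound},
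\begin{equation}\label{energy}
\E\big[H(z)+\sigma h\cdot z\big]\ge g\cdot(h^2+\bar v)+\tfrac12g\cdot Sg-C\eps N .
\end{equation}

It remains to bound $\E U(z^2)$. Given $W_I$, the vector $x$ is a linear function of independent Gaussian variables and signs, whose fourth cumulants are nonpositive. Hence, for all $i,j\in I$,
$$
\E[x_i^2x_j^2\,|\,W_I]\le\Sigma_{ii}\Sigma_{jj}+2\Sigma_{ij}^2 .
$$
We have $\sum_{i,j\in I}s_{ij}\Sigma_{ij}^2\le\eta^8n\|\Sigma\|^2=O_*(\eta^4n)$. By \eqref{r1} we may replace $\Sigma_{ii}$ by $r_i$ in all other terms, at a cost $O_*(\sqrt\eta\,n)$. Here we use that $\|S\|\le K$, and that $S(r\mathbf 1_T)\le2/\eps$ on $I$. The spins in $T$ are independent, so their only further contribution is $\frac14\sum_{i\in T}s_{ii}(4\eps^2y_i^2+2\eps^4)\le C\eps N$. Thus
$$
\E U(z^2)\le U(r)+C\eps N .
$$
Inserting this and \eqref{energy} in \eqref{gibbs}, we get $NA_N\ge\Psi-C\sqrt\eps N$. By \eqref{Psi}, this is the lower bound.

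\begin{proposition}\label{lower}
Under (H1), (H2) and \eqref{small}, we have $A_N\ge\ARS-C\sqrt\eps$.
\end{proposition}

The two propositions give the main result.

\begin{theorem}\label{main}
There is an absolute constant $\gamma>0$, and for each $K\ge1$ a constant $C$, with the following property. For every $N$, every variance profile $S$, and all $a,h\in\R^N$ satisfying (H1) and (H2),
$$
\Big|\frac1N\E\log Z_N-\max_{q\text{ stable}}\tilde A(q)\Big|\le C\Big(\frac1N\sum_{i,j}s_{ij}^2\Big)^\gamma ,
$$
where the maximum is over the vectors $q\ge0$ satisfying \eqref{RSeq}.
\end{theorem}

\begin{proof}
If $0<\delta\le\eps_0^{32k}$, take $\eps=\delta^{1/(32k)}$ in Propositions \ref{upper} and \ref{lower}. This gives the claim with $\gamma=1/(96k)$. If $\delta=0$, let $\eps\to0$. For $\delta>\eps_0^{32k}$ use $|A_N|+|\ARS|\le C$.
\end{proof}

For $s_{ij}=\beta^2/N$, $a=1-\lambda$ and $h=0$, the only stable solution is the constant $(\beta-1+\lambda)_+/\beta^2$, and we recover the main theorem of \cite{BGGT}. Some smallness of $\delta$ is needed. If $S$ is the identity, $a=1$ and $h=0$, then $\ARS=0=N^{-1}\log\E Z_N$, whereas $A_N=A_1<0$ by the strict Jensen inequality.

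Theorems \ref{regular} and \ref{main} have the following consequence.

\begin{corollary}
Fix $\beta>0$, a constant mass $a>0$ and a constant field $h$. On a simple $d$-regular graph put $s_{ij}=\beta^2/d$ on the edges and $s_{ij}=0$ elsewhere. Up to errors $O(d^{-\gamma})$, uniform in the graph and in its size:
\begin{itemize}
\item if $|h|\le h_c$, the pressure equals $A^{\rm sym}$, its limiting value on the complete graph;
\item if $|h|>h_c$, the pressure lies in $[A^{\rm sym},A^{\rm bip}]$, and on bipartite graphs it equals $A^{\rm bip}>A^{\rm sym}$.
\end{itemize}
\end{corollary}

In particular, this determines the limit of the pressure on hypercubes, and on tori of even side, as the dimension tends to infinity, for all $\beta>0$, $a>0$ and $h$.

\section{Conclusions and Outlooks}

We have shown that the RS formula for the pressure of the Gaussian spin glass does not depend on rotational invariance or on convexity. Under (H1) and (H2) it holds, with external fields and a polynomial error, for every profile with small $\delta$.

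Two features are absent on the complete graph. First, the RS equations can have several stable solutions, and the pressure selects the largest value of $\tilde A$. So $\tilde A(q)$ is no longer an upper bound for every $q$. Second, the graph can matter even in the limit of large degree. In regular models this happens exactly above the field $h_c$, where on a bipartite graph the optimal order parameter takes different values on the two classes.

Several questions remain. The exponent $\gamma$ given by the proof is very small, and we have not tried to find the best one. Our results concern the pressure only, and we have not proved concentration of the overlap. It would also be natural to treat non-Gaussian couplings, and Gaussian reference measures with correlations between the sites.

\end{document}
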